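# Test Directions for Multiplier Rules in Nonsmooth Continuous-Time Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the linear spaces $H$ of directions on which the Fritz John rule holds, with bounded multipliers, for all Lipschitz continuous-time multiobjective problems with pointwise inequality constraints: for every bounded vector function $\xi$, the closure of $\xi\cdot H$ in $L_1$ must be reflexive. Finite-dimensional spaces and trigonometric spaces with Sidon spectrum qualify. No space makes the rule both necessary and sufficient for all affine problems.

*Key words:* Continuous-time programming, multiobjective optimization, Lagrange multipliers, reflexive subspaces of $L_1$, lacunary series.

## 1 Introduction

We study the multiobjective problem

$$
\left.\begin{aligned}
&\text{Minimize}\quad \phi(x)=\Big(\int_0^T f_1(t,x(t))dt,\dots,\int_0^T f_p(t,x(t))dt\Big)\\
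&\text{subject to}\quad g_i(t,x(t))\le0\ \text{ a.e. in }[0,T],\quad i\in I,\quad x\in X,
\end{aligned}\right\}\quad (VCNP)
$$

where $I=\{1,\dots,m\}$, the objectives are indexed by $J=\{1,\dots,p\}$, and $X$ is a nonempty open convex subset of $L^n_\infty=L^n_\infty[0,T]$. The data are measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. In terms of Clarke derivatives, the first-order condition at a feasible point $\bar x$ reads

$$
\int_0^T\Big[\sum_{j\in J}\mu_jf_j^0(t,\bar x(t);h(t))+\sum_{i\in I}\lambda_i(t)g_i^0(t,\bar x(t);h(t))\Big]dt\ge0\quad\forall h\in H. \tag{1}
$$

Throughout, $H$ is a linear subspace of $L^n_\infty$, not necessarily closed.

Continuous-time programming goes back to Bellman [4]. Necessary conditions for Lipschitz data were stated by Brandão, Rojas-Medar and Silva [7] for one objective, and by Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [3] for several. Two spaces $H$ occur in [3]. The sufficient conditions use $H=L^n_\infty$. The necessary conditions are integral inclusions, obtained by asserting (1) on $L^n_\infty$ and then keeping only the constant directions.

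That assertion rests on Zalmai's transposition theorem [24], which Arutyunov, Zhukovskiy and Marinković [2] found to be incorrect (see also [14]). The assertion itself fails. Take

$$
T=n=p=m=1,\qquad f(t,x)=-x,\qquad g(t,x)=tx,\qquad \bar x=0. \tag{2}
$$

On $L_\infty$, condition (1) requires $t\lambda(t)=\mu$, which has no nonzero solution with $\lambda$ integrable. On the constants, however, it holds with $\mu=1$ and $\lambda=2$.

Later work recovers (1) on the whole space by restricting the problem. The assumptions used include the regularity condition of [2], full rank and Mangasarian-Fromovitz conditions [18], [19], and most recently AKKT-regularity [21]. For smooth scalar problems with no such assumption, an asymptotic rule is proved in [20]. No exact rule on the whole space can cover (2).

We ask instead how far the directions must be restricted: *for which $H$ is (1) a necessary condition in every problem?* We have not found this question in the literature. The answer (Theorem 3.1) is that

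$$
\xi\cdot H=\{\xi(\cdot)\cdot h(\cdot):h\in H\}
$$

must have reflexive closure in $L_1$ for each $\xi\in L^n_\infty$. The answer is the same for the Fritz John rule and for the Karush-Kuhn-Tucker rule under the constraint qualification of [3]. It is also the same for bounded and for integrable multipliers.

In particular, the integral conditions of [3] and [7] are true with no added regularity, and they extend to every finite-dimensional space and to many infinite-dimensional ones. For every $\delta>0$ there is a set of frequencies containing at least $N^{1-\delta}$ of the first $N$, for all large $N$, on which the rule holds in every problem. It does not hold on the prime frequencies. There is also a set of frequencies on which it holds for $n=1$ and fails for $n\ge2$.

Section 2 collects the tools and Section 3 proves the characterization. Section 4 treats trigonometric directions. In Section 5 we find the spaces on which the rule is sufficient under invexity, and show that it is necessary on none of them.

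## 2 Preliminaries

Integrals without limits are taken over $[0,T]$. We write $|\cdot|$ for the Euclidean norm, $1_E$ for the indicator of $E$, and $\#A$ for the cardinality of $A$.

**Standing Assumptions.** The functions $f_j,g_i$ are defined on $[0,T]\times V$, where $V\subset\mathbb R^n$ is open and every $x\in X$ takes its values in $V$ a.e. They are measurable in $t$. Near each point of $V$ they are Lipschitz in $x$, with a constant independent of $t$. The functions $f_j(\cdot,x(\cdot))$ are integrable for $x\in X$. The feasible set is denoted by $\mathbb F$.

Fix $\bar x\in\mathbb F$. Its essential range is compact and lies in $V$. Indeed, if $v$ belongs to that range, replacing $\bar x(t)$ by $v$ wherever the two are close enough gives an element of $X$. Hence there is $r>0$ such that, for a.e. $t$, all the data are Lipschitz on the ball of radius $r$ about $\bar x(t)$, with one common constant.

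**Generalized Gradients and Selections.** If $\psi$ is one of the data, we abbreviate its Clarke derivative and generalized gradient [9] by

$$
\psi^0(t;v)=\limsup_{u\to\bar x(t),\ s\downarrow0}\frac{\psi(t,u+sv)-\psi(t,u)}{s},\qquad
\partial\psi(t)=\{\zeta:\zeta\cdot v\le\psi^0(t;v)\ \ \forall v\in\mathbb R^n\}.
$$

Rational values of $u-\bar x(t)$, $s$ and $v$ suffice in these definitions. So $\partial\psi$ is essentially bounded and its graph is measurable for the product of the Lebesgue and Borel $\sigma$-algebras.

If $G\subset[0,T]\times\mathbb R^d$ is measurable in this sense, its projection on $[0,T]$ is Lebesgue measurable, and $G$ has a measurable selection defined on that projection [8, Chapter III]. We also use Lyapunov's theorem: for $w\in L^p_1$ and $s\in[0,1]$ there is a measurable set $E$ with $\int_Ew=s\int w$.

**Solutions and Multipliers.** A point $\bar x\in\mathbb F$ is *weak efficient* if no $x\in\mathbb F$ satisfies $\phi_j(x)<\phi_j(\bar x)$ for all $j$. It is *local weak efficient* if this holds within an $L_\infty$-neighbourhood of $\bar x$. Proper efficiency is meant in the sense of Geoffrion. We need only his theorem that a properly efficient point of a convex subset of $\mathbb R^p$ minimizes, on that set, a linear form with strictly positive coefficients [11].

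A *multiplier on $H$* at $\bar x$ is a nonzero element $(\mu,\lambda)$ of $\mathbb R^p\times L^m_\infty$ satisfying (1) and

$$
\mu\ge0,\qquad\lambda_i(t)\ge0,\qquad\lambda_i(t)g_i(t,\bar x(t))=0\quad\text{a.e.},\ i\in I. \tag{3}
$$

It is *normal* if $\mu\ne0$. If $\lambda$ is only required to lie in $L^m_1$, we speak of an *integrable multiplier*. The constraint qualification of [3] is

**(CQ)** there is $h_0\in L^n_\infty$ such that, for each $i\in I$, $g_i^0(t;h_0(t))<0$ a.e. on $\{t:g_i(t,\bar x(t))=0\}$.

No uniform negativity is required, so (CQ) holds in (2).

**Reflexive Subspaces of $L_1$.** The following result is due to Dunford and Pettis and to Kadec and Pełczyński [15]; see [1, Chapters 5 and 7].

**Theorem 2.1** *For a linear subspace $Y$ of $L_1[0,T]$ the following are equivalent:*

*(i) the closure of $Y$ is reflexive;*

*(ii) the unit ball of $Y$ is uniformly integrable;*

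*(iii) no sequence $y_k\in Y$ with $\|y_k\|_1=1$ tends to zero in measure.*

We call $H$ *diffuse* if $\xi\cdot H$ has these properties for every $\xi\in L^n_\infty$. Every finite-dimensional space is diffuse.

## 3 Necessary Conditions

In our main result $n$ and $T$ are fixed, and the problem varies.

**Theorem 3.1** *For a linear subspace $H$ of $L^n_\infty[0,T]$ the following are equivalent.*

*(a) $H$ is diffuse.*

*(b) In every problem (VCNP), each local weak efficient solution has a multiplier on $H$.*

*(c) In every problem (VCNP), each local weak efficient solution satisfying (CQ) has a normal multiplier on $H$.*

*(d) In every problem (VCNP) with $p=m=1$, $X=L^n_\infty$ and data affine in $x$, each global minimizer satisfying (CQ) has an integrable multiplier on $H$.*

We first prove a stronger form of the implications from (a) to (b) and (c).

**Theorem 3.2** *Let $\bar x$ be a local weak efficient solution of (VCNP). There are $\mu\in\mathbb R^p$ and measurable selections $\zeta_j(t)\in\partial f_j(t)$, $\gamma_i(t)\in\partial g_i(t)$ with the following property. For each diffuse $H$ and each $\varepsilon>0$ there is $\lambda\in L^m_\infty$ such that $(\mu,\lambda)$ is a multiplier on $H$, and the function*

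$$
R=\sum_{j\in J}\mu_j\zeta_j+\sum_{i\in I}\lambda_i\gamma_i
$$

*vanishes outside a set of measure less than $\varepsilon$ and satisfies*

$$
\int R\cdot h\,dt=0\quad\forall h\in H. \tag{4}
$$

*If (CQ) holds, one can take $\mu\ne0$. If, in addition, $\bar x$ is properly efficient, one can take $\mu_j>0$ for all $j$.*

Two lemmas are needed. The first is the classical reduction of an integral problem to its instantaneous problems by Lyapunov's theorem (compare [13]).

**Lemma 3.3** *Let $\bar x$ be local weak efficient. There are $\omega\in\mathbb R^p_+\setminus\{0\}$, measurable functions $\alpha,\nu_i\ge0$ with $\alpha+\sum_i\nu_i=1$, and measurable selections $\zeta_j,\gamma_i$ of $\partial f_j,\partial g_i$ such that, a.e.,*

$$
\alpha(t)\sum_{j\in J}\omega_j\zeta_j(t)+\sum_{i\in I}\nu_i(t)\gamma_i(t)=0,\qquad \nu_i(t)g_i(t,\bar x(t))=0,\ i\in I. \tag{5}
$$

*If $\bar x$ is properly efficient, all the $\omega_j$ can be taken positive.*

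PROOF. Let $\mathcal D$ be the set of measurable $x$ with $|x(t)-\bar x(t)|\le r$ and $g_i(t,x(t))\le0$ a.e., $i\in I$. For small $r$ we have $\mathcal D\subset\mathbb F$, and $\bar x$ is weak efficient in $\mathcal D$.

If $x,x'\in\mathcal D$ and $E$ is measurable, then $1_Ex+(1-1_E)x'\in\mathcal D$. By Lyapunov's theorem, $\phi(\mathcal D)$ is convex. Separating $\phi(\mathcal D)-\phi(\bar x)$ from the open negative orthant gives a nonzero $\omega\ge0$ such that $\bar x$ minimizes $\omega\cdot\phi$ on $\mathcal D$. In the properly efficient case, Geoffrion's theorem gives such an $\omega$ with positive entries.

Write $f=(f_1,\dots,f_p)$ and consider the measurable set

$$
\{(t,v):|v-\bar x(t)|\le r,\ \ g_i(t,v)\le0\ (i\in I),\ \ \omega\cdot f(t,v)<\omega\cdot f(t,\bar x(t))\}.
$$

Its projection on $[0,T]$ is null. Otherwise a selection, extended by $\bar x$, would be an element of $\mathcal D$ with a smaller value of $\omega\cdot\phi$. Thus, for a.e. $t$, the point $\bar x(t)$ is a local minimizer of $\omega\cdot f(t,\cdot)$ subject to $g_i(t,\cdot)\le0$, $i\in I$.

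For each such $t$, Clarke's Fritz John rule [9, Theorem 6.1.1] and the sum rule give $(\alpha,\nu,\zeta,\gamma)$ with the required properties. These properties define a multifunction with measurable graph, and we take a measurable selection. ■

Dividing (5) by $\alpha$ may give unbounded multipliers. The second lemma lets us move their weight away from the instants at which $\alpha$ is small. For finitely many moments, the existence of bounded densities is familiar from entropy optimization; see [5].

**Lemma 3.4** *Let $Y\subset L_1$ be a subspace with reflexive closure, and let $\alpha$ be measurable with $0<\alpha\le1$ a.e. There are a constant $C$ and a measurable function $\rho$ such that*

$$
0\le\rho\le C\alpha\ \text{ a.e.},\qquad\int\rho y\,dt=\int y\,dt\quad\forall y\in Y.
$$

PROOF. By uniform integrability there is $c>0$ such that $\int_{\{\alpha<c\}}|y|\le\frac14\|y\|_1$ for $y\in Y$. If $y\in Y$ and $\int y\ge0$, then $\int y^+\ge\frac12\|y\|_1$, and hence $\int\alpha y^+\ge\frac c4\|y\|_1$. It follows that

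$$
\int y\le\frac4c\int\alpha y^+\quad\forall y\in Y,
$$

the case $\int y<0$ being obvious. The right side is a continuous sublinear functional on $L_1$. By the Hahn-Banach theorem, the left side extends from $Y$ to a linear functional on $L_1$ with the same bound. Let $\rho\in L_\infty$ represent this extension. Testing the bound on the functions $\pm1_E$ gives $0\le\rho\le4\alpha/c$. ■

PROOF OF THEOREM 3.2. Take $\omega,\alpha,\nu,\zeta,\gamma$ from Lemma 3.3. Since $f_j^0(t;v)\ge\zeta_j(t)\cdot v$ and $g_i^0(t;v)\ge\gamma_i(t)\cdot v$, conditions (3) and (4) imply (1).

*The case $\alpha>0$ a.e.* Put $\mu=\omega$ and $\xi=-\sum_j\mu_j\zeta_j$. Then $\xi\in L^n_\infty$ and $\sum_i\nu_i\gamma_i=\alpha\xi$. Choose $c>0$ so that $E=\{\alpha<c\}$ has measure less than $\varepsilon$. Since $H$ is diffuse, Lemma 3.4 applies to $Y=(1_E\xi)\cdot H$. With the resulting $\rho$, define

$$
\lambda_i=\nu_i/\alpha\ \text{ outside }E,\qquad\lambda_i=\rho\nu_i/\alpha\ \text{ on }E.
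$$

These functions are bounded by $\max\{1/c,C\}$ and satisfy (3). Moreover $R=(\rho-1)1_E\xi$. So $R$ vanishes outside $E$, and (4) follows from the choice of $\rho$.

*The remaining case.* Suppose that $Z=\{\alpha=0\}$ has positive measure. Put $\mu=0$ and $\lambda=1_Z\nu$. Then $\lambda\ne0$, (3) holds, and $R=0$. This case cannot occur under (CQ), because for a.e. $t\in Z$ we would have

$$
0=\sum_{i\in I}\nu_i(t)\gamma_i(t)\cdot h_0(t)\le\sum_{i\in I}\nu_i(t)g_i^0(t;h_0(t))<0.
$$

Thus $\mu=\omega$ under (CQ), which gives the last two assertions. ■

PROOF OF THEOREM 3.1. By Theorem 3.2, (a) implies (b) and (c). Each of these implies (d). We now suppose that $H$ is not diffuse and construct a problem violating (d).

By Theorem 2.1 there are $\xi\in L^n_\infty$ and $y_k=\xi\cdot h_k$, with $h_k\in H$, such that $\|y_k\|_1=1$ and $y_k\to0$ a.e. The measures of the sets $F_k=\{|y_k|>1\}$ tend to zero, and $\int_{F_k}|y_k|\to1$ by dominated convergence. Passing to a subsequence, we may assume

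$$
\int_{F_k}|y_k|\ge\frac78,\qquad\int_{F_l}|y_k|\le2^{-l-3}\quad(l>k).
$$

The sets $E_k=F_k\setminus\bigcup_{l>k}F_l$ are then disjoint, and $\int_{E_k}|y_k|\ge3/4$.

Define

$$
A_k=\{y_1=\dots=y_{k-1}=0,\ y_k\ne0\},\qquad A=\bigcup_kA_k.
$$

Let $s=\operatorname{sgn}y_k$ on $A_k$ and $s=0$ outside $A$, so that $|sy_k|=|y_k|$ for all $k$. Choose $\sigma_k\in\{-1,1\}$ so that $B_k=E_k\cap\{\sigma_ksy_k>0\}$ satisfies $\int_{B_k}|y_k|\ge3/8$. Put $B=\bigcup_kB_k\subset A$. Since $B\setminus B_k$ does not meet $E_k$,

$$
\Big|\int_Bsy_k\Big|\ge\frac38-\frac14=\frac18\quad\forall k. \tag{6}
$$

Finally, let $a=(1+\sup_k|y_k|)^{-1}$, which is positive a.e. Consider the problem on $X=L^n_\infty$ with

$$
f(t,x)=-1_B(t)s(t)\,\xi(t)\cdot x,\qquad g(t,x)=a(t)s(t)\,\xi(t)\cdot x-\big(1-1_A(t)\big).
$$

A point $x$ is feasible exactly when $s\,\xi\cdot x\le0$ a.e. on $A$. So $\bar x=0$ is a global minimizer. Its active set is $A$, where $\xi\ne0$, and (CQ) holds with $h_0=-s\xi$.

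Suppose that $(\mu,\lambda)$ is an integrable multiplier on $H$. Applying (1) to $\pm h_k$ gives

$$
\mu\int_Bsy_k=\int\lambda asy_k\quad\forall k. \tag{7}
$$

As $|asy_k|\le1$ and $y_k\to0$ a.e., the right side tends to zero. By (6), $\mu=0$.

Assume inductively that $\lambda=0$ a.e. on $A_1\cup\dots\cup A_{k-1}$. The function $y_k$ vanishes outside $A_1\cup\dots\cup A_k$, so (7) becomes $\int_{A_k}\lambda a|y_k|=0$. Hence $\lambda=0$ a.e. on $A_k$. Thus $\lambda$ vanishes a.e. on $A$, and it vanishes a.e. outside $A$ by (3). This contradicts $(\mu,\lambda)\ne0$. ■

For constant directions, (4) says that $\int R\,dt=0$. We obtain the integral conditions stated in [3, Theorems 3.3 and 3.6], with nontriviality meaning that $(\mu,\lambda)$ is not the zero element.

**Corollary 3.5** *At each local weak efficient solution of (VCNP) there is a nonzero $(\mu,\lambda)\in\mathbb R^p\times L^m_\infty$ satisfying (3) and*

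$$
0\in\int_0^T\Big[\sum_{j\in J}\mu_j\partial f_j(t)+\sum_{i\in I}\lambda_i(t)\partial g_i(t)\Big]dt.
$$

*Under (CQ) one can take $\mu\ne0$.*

**Remark:** These results use optimality with respect to all small perturbations, and optimality in $\bar x+H$ would not suffice. For $f(t,x)=-x$ and $g(t,x)=x-t$, the point $0$ is the best feasible constant. It has no multiplier on the constants, since the constraint is a.e. inactive.

## 4 Trigonometric Directions

In this section $T=2\pi$. For $S\subset\mathbb Z$, let $\mathcal P_S$ be the complex span of $\{e^{ikt}:k\in S\}$. For a symmetric set $S=-S$, let $H^n_S$ consist of the $\mathbb R^n$-valued elements of $\mathcal P^n_S$.

Following Rudin [23], $S$ is a *$\Lambda(q)$ set* if $\|u\|_q\le C\|u\|_r$ on $\mathcal P_S$ for some, and then for every, $r\in(0,q)$. For $q>2$, its *constant* is the best $C$ for $r=2$. It is a *Sidon set* if $\sum_k|\hat u(k)|\le C\|u\|_\infty$ on $\mathcal P_S$. We use the following known facts, in which $2<q<\infty$.

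(F1) Sequences of positive integers with $\inf_k n_{k+1}/n_k>1$ are Sidon, and Sidon sets are $\Lambda(q)$. The $\Lambda(q)$ constant is invariant under translation and reflection, and subadditive under unions [23].

(F2) A set is $\Lambda(q)$ if its intersections with the blocks $\{2^s\le|k|<2^{s+1}\}$ have bounded $\Lambda(q)$ constants. This follows from the Littlewood-Paley inequality [25].

(F3) For each Sidon set there is $L$ such that the set contains no sum $A+B$ with $\#A=\#B=L$ [16, Chapter 1].

(F4) If $S$ is $\Lambda(q)$ and $E$ has positive measure, then $\int_E|u|^2\ge c\|u\|_2^2$ on $\mathcal P_S$ for some $c>0$ (Mikheev [17]; see also Hare [12]).

**Theorem 4.1** *In (i)-(iii), let $S\subset\mathbb Z$ be symmetric.*

*(i) If $H^n_S$ is diffuse for some $n$, then $S$ is $\Lambda(1)$.*

*(ii) If $S$ is $\Lambda(q)$ for some $q>2$, then $H^1_S$ is diffuse.*

*(iii) Suppose that $S$ is $\Lambda(q)$ for some $q>2$ and that, for some $L\ge2$, it contains no sum $A+B$ with $\#A=L$ and $B$ infinite. Then $H^n_S$ is diffuse for every $n$. This applies to Sidon sets, and to $\Lambda(q)$ sets, $q>2$, whose gaps tend to infinity.*

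*(iv) There is a symmetric set $S$, which is $\Lambda(q)$ for every finite $q$, such that $H^n_S$ is diffuse if and only if $n=1$.*

PROOF. (i) If $S$ is not $\Lambda(1)$, there are $u_k\in\mathcal P_S$ with $\|u_k\|_1=1$ and $\|u_k\|_{1/2}\to0$. Taking real or imaginary parts and normalizing, we may suppose them real. They tend to zero in measure, so condition (iii) of Theorem 2.1 fails for $\xi=(1,0,\dots,0)$.

For the next two parts we use one observation. If $\|y\|_q\le C\|y\|_2$ on a space $Y$ of bounded functions, with $q>2$, then Hölder's inequality gives $\|y\|_2\le C'\|y\|_1$ on $Y$. The $L_1$-closure of $Y$ is then isomorphic to a Hilbert space. It remains reflexive when a finite-dimensional space is added.

(ii) A nonzero $\xi\in L_\infty$ is bounded away from zero in modulus on a set of positive measure. By (F4), $\|\xi h\|_q\le C_1\|h\|_2\le C_2\|\xi h\|_2$ for $h\in H^1_S$, and the observation applies.

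(iii) Here the components of $h$ may cancel in $\xi\cdot h$. We remove the exact cancellations on short pieces of $S$. We then use the almost orthogonality of distant frequencies, as in Zygmund's treatment of lacunary series [25, Chapter V].

*Almost orthogonality.* Fix $\xi\in L^n_\infty$, put $W=\xi\xi^{\top}$, and let $W_D$ be the Fejér mean of $W$ of degree $D$. For $u,v\in\mathcal P^n_S$ write

$$
[u,v]=\int\bar v^{\top}Wu,\qquad[u,v]_D=\int\bar v^{\top}W_Du.
$$

Then $[u,u]=\|\xi\cdot u\|_2^2$, and $[u,v]_D=0$ when the spectra of $u$ and $v$ are at distance greater than $D$. Since $W_D\to W$ in $L_{q/(q-2)}$, Hölder's inequality and the $\Lambda(q)$ property give

$$
\big|[u,v]-[u,v]_D\big|\le\epsilon(D)\|u\|_2\|v\|_2,\qquad\epsilon(D)\to0. \tag{8}
$$

*Removal of cancellations.* For each $D$ there is $c(D)>0$ with the following property. If $P\subset\mathbb Z$ has diameter at most $LD$ and $u\in\mathcal P^n_P$, then some $u'\in\mathcal P^n_P$ satisfies

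$$
\xi\cdot u'=\xi\cdot u,\qquad c(D)\|u'\|_2\le\|\xi\cdot u'\|_2. \tag{9}
$$

Indeed, project $u$ onto the orthogonal complement of the kernel of $u\mapsto\xi\cdot u$ in the finite-dimensional space $\mathcal P^n_P$. Translating $P$ does not change the constant obtained, and there are finitely many such $P$ up to translation. We may take $c(D)$ nonincreasing.

*Partition of the spectrum.* Choose successively integers $1=D_0<D_1<\dots<D_L$ such that, with $c_j=c(D_j)$,

$$
\epsilon(D_{j+1})\le\frac{c_j^2}{4L},\qquad0\le j<L. \tag{10}
$$

Consider the $L$-element subsets of $S$ whose successive gaps are at most $D_L$. They have finitely many shapes, and by hypothesis each shape occurs finitely often. Delete all their elements from $S$, and call the remainder $S'$. Then $S\setminus S'$ is finite.

Cutting $S'$ at all gaps greater than $D_L$ produces blocks with fewer than $L$ elements. For each block, choose $j\in\{0,\dots,L-1\}$ such that none of its gaps lies in $(D_j,D_{j+1}]$. Cut the block at its gaps greater than $D_j$, and call the resulting sets *pieces of level $j$*. Such a piece has diameter at most $LD_j$ and lies at distance greater than $D_{j+1}$ from the rest of $S'$.

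*The estimate.* Let $y\in\xi\cdot\mathcal P^n_{S'}$. Applying (9) on each piece, write $y=\xi\cdot h$ with $h=\sum_Ph_P$, where $h_P\in\mathcal P^n_P$ and $c_j\|h_P\|_2\le\|\xi\cdot h_P\|_2$ if $P$ has level $j$. Let $h^j$ be the sum of the terms of level $j$, and put $\beta_j=c_j\|h^j\|_2$.

For $D=D_{j+1}$, the number $[h^j,h^j]_D$ is the sum of $[h_P,h_P]_D$ over the pieces of level $j$. Applying (8) to $h^j$ and to each of these $h_P$, and then (10), we get

$$
[h^j,h^j]\ge\big(c_j^2-2\epsilon(D_{j+1})\big)\|h^j\|_2^2\ge\Big(1-\frac1{2L}\Big)\beta_j^2.
$$

For $i<j$ we have $[h^i,h^j]_{D_{j+1}}=0$ and $c_j\le c_i$, so $|[h^i,h^j]|\le\beta_i\beta_j/(4L)$. Therefore

$$
\|y\|_2^2\ge\sum_j\beta_j^2-\frac1{2L}\Big(\sum_j\beta_j\Big)^2\ge\frac12\sum_j\beta_j^2\ge\frac{c_{L-1}^2}{2}\|h\|_2^2.
$$

It follows that $\|y\|_q\le C_1\|h\|_2\le C_2\|y\|_2$. By the observation, $\xi\cdot\mathcal P^n_S$ has reflexive closure, and so has its real subspace $\xi\cdot H^n_S$.

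Sidon sets satisfy the hypotheses by (F1) and (F3). When the gaps tend to infinity, take $L=2$.

(iv) Put $a_k=10^k$ and $b_k=10^k-k$ for $k\ge1$. Let $S$ consist of the numbers

$$
\pm a_k,\qquad\pm(a_k+b_l),\qquad\pm(a_k-b_l),
$$

where $k\ne l$ in the last family. By (F1), $G=\{0\}\cup\{\pm a_k,\pm b_k:k\ge1\}$ is $\Lambda(q)$ for every finite $q$.

Let $S_j$ be the set of the numbers above whose largest index is $j$. Then $S_j\subset\{\pm a_j,\pm b_j\}+G$, so its $\Lambda(q)$ constant is bounded independently of $j$. The absolute values of its elements lie in $[10^j/2,\,2\cdot10^j]$, so each dyadic block meets at most one $S_j$. By (F2), $S$ is $\Lambda(q)$ for every finite $q$. By (ii), $H^1_S$ is diffuse.

For $n\ge2$ take $\xi=(1,\theta,0,\dots,0)$, where $\theta(t)=\sum_l2^{-l}\cos b_lt$. The space $\xi\cdot H^n_S$ contains $H^1_S$ and the functions

$$
2\theta(t)\cos a_kt=2^{-k}\cos kt+\sum_l2^{-l}\cos(a_k+b_l)t+\sum_{l\ne k}2^{-l}\cos(a_k-b_l)t.
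$$

Both series are uniform limits of elements of $H^1_S$. So the closure of $\xi\cdot H^n_S$ contains $\cos kt$ for all $k\ge1$, and hence every even periodic integrable function of mean zero. It is not reflexive. ■

**Remark:** In (iv), $H^2_S$ is the sum of the diffuse spaces $H^1_S\times\{0\}$ and $\{0\}\times H^1_S$. A solution can thus have multipliers on each of these spaces and none on their sum. We do not have an arithmetic description of all the sets $S$ for which $H^n_S$ is diffuse, but the next result settles their possible growth on the scale of powers of $N$.

**Corollary 4.2** *For each $\delta\in(0,1)$ there is a symmetric $S$, with $\#(S\cap[1,N])\ge N^{1-\delta}$ for all large $N$, such that assertions (a)-(d) of Theorem 3.1 hold for $H^n_S$ for every $n$. Conversely, if $S$ is symmetric and they hold for $H^n_S$ for some $n$, then there is $\delta>0$ such that $\#(S\cap[1,N])\le N^{1-\delta}$ for all large $N$. In particular, they fail if $S$ contains the primes.*

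PROOF. Choose $q>2$ with $2/q>1-\delta$. By Bourgain's theorem [6, Theorem 1], each interval $[2^s,2^{s+1})$, $s\ge1$, contains a set of at least $2^{2s/q}$ integers whose $\Lambda(q)$ constant is bounded in terms of $q$ alone. Keep its elements in positions $s,2s,3s,\dots$, take the union over $s$, and symmetrize. The resulting set is $\Lambda(q)$ by (F2), and its gaps tend to infinity. For large $N$ it has at least $cN^{2/q}/\log N$ elements in $[1,N]$. Theorem 4.1(iii) applies.

For the converse, $S$ is $\Lambda(1)$ by Theorem 4.1(i). Fournier and Pigno [10] proved that, for some $d$, the positive part of such a set contains no parallelepiped $b+\{0,r_1\}+\dots+\{0,r_d\}$ with $2^d$ distinct elements.

We finish with Szemerédi's counting argument for cubes. Put $\delta=2^{-d-1}$ and $Q_0=S\cap[1,N]$, and suppose that $\#Q_0>N^{1-\delta}$. Given $Q_i$ with $i<d$, let $r_{i+1}$ be its most frequent positive difference that is not a combination of $r_1,\dots,r_i$ with coefficients $0,\pm1$. Put $Q_{i+1}=Q_i\cap(Q_i-r_{i+1})$. If $M=\#Q_i$ is large in terms of $d$, then

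$$
\#Q_{i+1}\ge\frac1N\Big(\binom M2-3^dM\Big)\ge\frac{M^2}{4N}.
$$

For large $N$, induction gives $\#Q_i\ge4N(N^{-\delta}/4)^{2^i}\ge4^{-2^d}N^{1/2}$ for all $i\le d$. Any $b\in Q_d$ then yields a forbidden parallelepiped. ■

## 5 Sufficient Conditions

As in [22] and [3], the data are *invex at $\bar x$ with a common $\eta$* if, for each $x\in X$, the function $h=\eta(x(\cdot),\bar x(\cdot))$ belongs to $L^n_\infty$ and

$$
\psi(t,x(t))-\psi(t,\bar x(t))\ge\psi^0(t;h(t))\quad\text{a.e.}
$$

for every $\psi$ among the $f_j$ and $g_i$. Affine data have this property. The case $H=L^n_\infty$ of the next result is [3, Theorem 4.2].

**Theorem 5.1** *For a linear subspace $H$ of $L^n_\infty$ the following are equivalent.*

*(a) $H$ is dense in $L^n_1$.*

*(b) In every problem (VCNP), a feasible point is weak efficient whenever it has a normal multiplier on $H$ and the data are invex there with a common $\eta$.*

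PROOF. Assume (a). As $\lambda$ is bounded, the left side of (1) is continuous in $h$ for the $L_1$ norm. So (1) holds on all of $L^n_\infty$. Given $x\in\mathbb F$, take $h=\eta(x(\cdot),\bar x(\cdot))$. Invexity and (3) yield

$$
\sum_{j\in J}\mu_j\big(\phi_j(x)-\phi_j(\bar x)\big)\ge-\int\sum_{i\in I}\lambda_i(t)g_i(t,x(t))dt\ge0.
$$

Since $\mu\ge0$ and $\mu\ne0$, the point $\bar x$ is weak efficient.

If (a) fails, some nonzero $\zeta\in L^n_\infty$ annihilates $H$. Take $f(t,x)=\zeta(t)\cdot x$, $g\equiv-1$ and $X=L^n_\infty$. Then $(1,0)$ is a normal multiplier on $H$ at $\bar x=0$, which is not even a local minimizer. ■

Together with Theorem 3.1, this shows that no choice of test space closes the gap between the necessary and the sufficient conditions of [3].

**Corollary 5.2** *Let $H$ be any linear subspace of $L^n_\infty$. There are a problem (VCNP) with $p=m=1$ and affine data, and a feasible point $\bar x$ satisfying (CQ), for which one of the following holds:*

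*(i) $\bar x$ is a global minimizer and has no integrable multiplier on $H$;*

*(ii) $\bar x$ has a normal multiplier on $H$ and is not a local minimizer.*

PROOF. If $H$ is dense in $L^n_1$, then $(1,0,\dots,0)\cdot H$ is dense in the nonreflexive space $L_1$. So $H$ is not diffuse, and Theorem 3.1 gives (i). Otherwise, the example in the proof of Theorem 5.1 gives (ii), with (CQ) holding vacuously. ■
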